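\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tr}{\mathsf{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{The Proximity Operator of Nonconvex $\ell_p$ Total Variation\\ Is NP-Hard in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

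\begin{abstract}
We study the denoising of a one-dimensional signal by least squares with an $\ell_p$ penalty on successive differences. Exact polynomial-time algorithms are classical for $p=0$ and $p=1$. We prove that the problem is NP-hard for every fixed $p$ strictly between zero and one. This is part of a dichotomy for computable, piecewise smooth concave penalties: piecewise affine penalties with rational coefficients admit polynomial-time algorithms, and every penalty with a curved piece, including the logarithmic, SCAD, and minimax concave penalties, gives an NP-hard problem. In the hard case, for every fixed $\rho<1$, it is NP-hard even to evaluate the proximity operator at a signal $y$ with maximum-norm error $\rho\|y\|_\infty$; the zero vector achieves $\rho=1$. Dynamic programming attains objective error $\eps$ in time polynomial in $1/\eps$, and we show that a positive power of $1/\eps$ is necessary under the exponential time hypothesis. The proof constructs a piece of a square wave with two optimal reconstructions that cannot be distinguished, to second order, from its endpoints. Finally, for randomly perturbed signals, a grid-refinement method computes the global minimizer with high probability in polynomially many operations per digit.
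\end{abstract}

\section{Introduction}

Total variation regularization recovers piecewise constant signals by penalizing the magnitudes of their jumps \cite{ROF}. Since the convex penalty also reduces the contrast of large jumps, it is often replaced by a concave one, and in particular by the power $s^p$ with $0<p<1$ \cite{GemanReynolds,HintermullerWu,Nikolova}. For a signal $y\in\R^N$, a parameter $\lambda>0$, and a concave penalty $g$, the basic model is
\begin{equation}\label{eq:model}
 \val(y,\lambda):=\min_{x\in\R^N}E(x),\qquad
 E(x):=\frac12\sum_{i=1}^N(x_i-y_i)^2+\lambda\sum_{i=1}^{N-1}g(|x_{i+1}-x_i|).
\end{equation}
When $g(s)=s^p$, its solution set is $\prox_{\lambda\|D\cdot\|_p^p}(y)$, where $D$ is the first-difference matrix.

For $N=2$, this is equivalent to the scalar $\ell_p$ proximity operator, whose threshold structure is described in \cite{ChenShenSuter}. Shen and Yu \cite{ShenYu} recently represented the scalar operator by an exact series and gave an evaluator with a computable error bound. Their bound rests on the uniform conditioning of the stationary branch selected by the global minimizer. We ask whether efficient error-controlled evaluation survives when such scalar problems are coupled along a line.

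There are good reasons to expect that it does. For $p=1$, problem~\eqref{eq:model} has fast direct solvers, including linear-time ones \cite{Condat,Johnson}. For $p=0$, it is the Potts model, which dynamic programming solves in quadratic time \cite{Friedrich}. Exact dynamic programs have also been developed for nonconvex piecewise linear energies on trees \cite{KolmogorovPockRolinek} and for the minimax concave penalty on ordered coefficients \cite{Stokell}. Another approach restricts the concavity of $g$ so that $E$ remains convex \cite{Selesnick}.

The known hardness results use freedom that \eqref{eq:model} does not have. Those for $\ell_p$ and other concave penalties \cite{ChenGeWangYe,ChenEtAl,GeJiangYe}, and for Mumford--Shah regularization \cite{AlexeevWard}, encode a combinatorial problem in a measurement matrix. The hardness of the Potts model in \cite{BoykovVekslerZabih} uses the neighborhood graph. In \eqref{eq:model}, the measurement matrix is the identity, the graph is a path, and all edges carry the same penalty. To the best of our knowledge, the complexity of \eqref{eq:model} has not been determined for any $p\in(0,1)$.

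We show that the signal alone can encode an NP-hard problem. Our results are the following.

\begin{itemize}
\item Computing $\val(y,\lambda)$ to a prescribed number of digits is NP-hard for every fixed real $p\in(0,1)$ (Corollary~\ref{cor:lp}). The hard signals are small perturbations of a square wave with a few mid-level samples at each edge.
\item The cause is curvature. Among computable, piecewise smooth concave penalties, the piecewise affine ones with rational coefficients are solvable in polynomial time, and all those with a curved piece are NP-hard (Theorem~\ref{thm:dichotomy}).
\item For a computable penalty with a curved piece and any fixed $\rho<1$, it is NP-hard to find a point within maximum-norm distance $\rho\|y\|_\infty$ of a minimizer. The range of $\rho$ is sharp (Theorem~\ref{thm:hard}).
\item On bounded signals, objective error $\eps$ can be reached in $O(N^2/\eps)$ operations. Under the exponential time hypothesis, the dependence on $\eps$ cannot be improved to $\eps^{-o(1)}$ (Proposition~\ref{prop:grid} and Theorem~\ref{thm:hard}).
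\item If the samples are independent with bounded densities, then with high probability the global minimizer can be computed in polynomially many operations per digit (Theorem~\ref{thm:smoothed}).
\end{itemize}

The main obstacle to a reduction is that influence decays exponentially along the signal. A local choice, such as the position of a jump, normally disturbs its neighbors far more than any distant part of the signal does. We overcome this by constructing a segment with two optimal reconstructions that have the same endpoint values and the same linear response to forces at the endpoints. In a chain of such segments, the local disturbances cancel exactly, and the remaining interactions can be programmed. The stationary branches involved are well-conditioned, as in the scalar problem; the difficulty lies in selecting among them.

Section~\ref{sec:prelim} collects elementary facts about \eqref{eq:model}. Section~\ref{sec:cell} constructs the segment, and Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:algorithms} gives the complementary algorithms, and Section~\ref{sec:conclusion} closes with a remaining question.

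\section{Preliminaries and Structure of Minimizers}\label{sec:prelim}

In this section, we fix the class of penalties and the computational problem, and record three lemmas.

A \emph{penalty} is a concave function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. It is nondecreasing, subadditive, lower semicontinuous, and continuous on $(0,\infty)$. In particular, $g(|s-s'|)$ satisfies the triangle inequality, and
\begin{equation}\label{eq:g-bounds}
 g(1)\min\{s,1\}\le g(s)\le g(1)\max\{s,1\}.
\end{equation}
Problem~\eqref{eq:model} has a minimizer, and clipping shows that every minimizer lies in $[\min_iy_i,\max_iy_i]^N$.

We call $g$ \emph{curved} if it is infinitely differentiable with $g''<0$ on some open interval. Examples are $s^p$ with $0<p<1$, $\log(1+s)$, $s/(1+s)$, SCAD \cite{FanLi}, and the minimax concave penalty \cite{Zhang}. We call a function \emph{computable} if its value at a rational point can be found with error $2^{-k}$ in time polynomial in $k$ and the bit length of the point. Computable numbers are defined in the same way. For example, $s^p$ is computable when $p$ is rational or, more generally, computable. The derivatives of a smooth computable function are locally computable by finite differences.

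The penalty is always fixed. The \emph{value problem} takes rational $y$, $\lambda>0$, and $\eps>0$, written in binary, and asks for a number within $\eps$ of $\val(y,\lambda)$. An \emph{$\eps$-minimizer} is a point $x$ with $E(x)\le\val(y,\lambda)+\eps$. For computable $g$, finding $\eps$-minimizers is at least as hard as the value problem. A task is called NP-hard if an NP-complete problem can be solved in polynomial time with an oracle for that task.

It is convenient to allow weights $m_i>0$ in the construction:
\[
 E^m(x):=\frac12\sum_im_i(x_i-y_i)^2+\lambda\sum_ig(|x_{i+1}-x_i|).
\]
The first lemma removes rational weights.

\begin{lemma}[Removal of weights]\label{lem:weights}
Suppose that all $qm_i$ are positive integers, and form $\tilde y$ by replacing $y_i$ with a run of $qm_i$ copies. Then $\val(\tilde y,q\lambda)=q\min E^m$. Moreover, if $\tilde x$ solves \eqref{eq:model} for $(\tilde y,q\lambda)$, then every selection of one entry of $\tilde x$ from each run minimizes $E^m$.
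\end{lemma}

\begin{proof}
Repeating the entries of a minimizer of $E^m$ gives $\val(\tilde y,q\lambda)\le q\min E^m$. Conversely, by the triangle inequality, the sum of the jump penalties of any selection is at most that of $\tilde x$. The average over all selections of $q$ times the weighted quadratic term equals the quadratic term of $\tilde x$. Hence the average of $qE^m$ is at most $\val(\tilde y,q\lambda)$, and both assertions follow.
\end{proof}

\begin{lemma}[Quadratic majorant]\label{lem:majorant}
Let $x^*$ minimize $E$, and put $u=Dx^*$. For each $i$ with $u_i\ne0$, let $g_i$ be a supergradient of $g$ at $|u_i|$. Then $x^*$ minimizes
\[
 \bar E(x):=\frac12\|x-y\|^2+\lambda\sum_{u_i\ne0}
 \Bigl(g(|u_i|)+g_i\bigl(\sgn(u_i)(Dx)_i-|u_i|\bigr)\Bigr)
\]
on the subspace $\mathcal S:=\{x:(Dx)_i=0\text{ whenever }u_i=0\}$. If $\tilde x$ is obtained by rounding every entry of $x^*$ to the nearest multiple of $h>0$, with ties rounded upward, then
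\begin{equation}\label{eq:rounding}
 E(\tilde x)\le E(x^*)+Nh^2/8.
\end{equation}
\end{lemma}

\begin{proof}
By concavity, $\bar E\ge E$ on the cone of all $x\in\mathcal S$ with $u_i(Dx)_i\ge0$ for every $i$, and equality holds at $x^*$. This cone is a neighborhood of $x^*$ in $\mathcal S$. Thus $x^*$ minimizes the convex quadratic $\bar E$ on $\mathcal S$, and $\bar E(x)=E(x^*)+\frac12\|x-x^*\|^2$ there. Rounding is nondecreasing, so $\tilde x$ belongs to the cone.
\end{proof}

\begin{lemma}[Regular solutions]\label{lem:regular}
Let $\Psi(u,\eta)$ be smooth and computable near $(u^\circ,0)$. Suppose that $\Psi(u^\circ,0)=0$ and that $\partial_u\Psi(u^\circ,0)$ is invertible. Then the implicit function $u(\eta)$ with $u(0)=u^\circ$ is computable near $0$. In particular, $u^\circ$ is computable.
\end{lemma}

\begin{proof}
Fix a rational matrix $J$ close to $\partial_u\Psi(u^\circ,0)^{-1}$. For small $\eta$, the map $u\mapsto u-J\Psi(u,\eta)$ contracts a fixed ball about $u^\circ$ by a factor of at most $1/2$, and its fixed point is $u(\eta)$. From a fixed rational point near $u^\circ$, $O(k)$ iterations with $k+O(1)$ bits give error $2^{-k}$. The matrix $J$ and the starting point do not depend on $k$ or $\eta$, so they are constants of the algorithm.
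\end{proof}

\section{A Switching Cell with Identical Endpoint Responses}\label{sec:cell}

In this section, $g$ is curved. Choose a rational $s_0$ in an interval of smoothness on which $g''<0$. Replacing $g(s)$ by $g(s_0s/2)$ only rescales $x$, $y$, $\lambda$, and $E$ by fixed rational factors, so we may assume that $s_0=2$. Since $g$ is not linear on $[0,2]$, we have $2g(1)>g(2)$. Fix $r_0\in(0,\frac14]$ and $c_0>0$ such that $g$ is smooth near $[2-2r_0,2+2r_0]$ and
\begin{equation}\label{eq:strict-subadditive}
 2g(s/2)-g(s)\ge c_0\qquad(|s-2|\le2r_0).
\end{equation}
Put $U:=[1-r_0,1+r_0]^6$. The construction has one small parameter $\kappa>0$. Until $\kappa$ is fixed, implied constants depend only on $g$.

\subsection{The Cell and Its Attachment Patterns}

A \emph{cell} is a weighted signal of length eleven. Six \emph{plateaus}, numbered $0,\dots,5$, have weight one. Between plateaus $j$ and $j+1$ lies \emph{transition} $j$, with a small weight $w_j$. The data will be close to
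\[
 (1,\ 0,\ -1,\ 0,\ 1,\ 0,\ -1,\ 0,\ 1,\ 0,\ -1).
\]
Write the unknown and the datum at plateau $i$ as $(-1)^iv_i$ and $(-1)^iy_i$, and those at transition $j$ as $(-1)^jz_j$ and $(-1)^jd_j$. With $x=(v,z)$ and $\omega=(y,d)$, the weighted energy is
\begin{equation}\label{eq:cell}
 \cC(x;\omega)=\frac12\|v-y\|^2+\sum_{j=0}^4
 \Bigl(\frac{w_j}{2}(z_j-d_j)^2+\lambda g(|v_j-z_j|)+\lambda g(|z_j+v_{j+1}|)\Bigr).
\end{equation}
We take
\begin{equation}\label{eq:scaling}
 \lambda=\frac{\nu\kappa}{|g''(2)|},\qquad
 w_0=w_4=2\kappa^5W_0,\qquad w_1=w_3=2\kappa^3W_1,\qquad w_2=2\kappa^2W_2,
\end{equation}
where $\nu,W_0,W_1,W_2\in[\frac14,4]$ will be chosen below. Transition $j$ is \emph{attached to the left} if $z_j=v_j$, and \emph{attached to the right} if $z_j=-v_{j+1}$.

\begin{lemma}[Attachment]\label{lem:attach}
Let $\kappa$ be sufficiently small, $v\in U$, and $|d_j|\le\frac12$. If transition $j$ is not attached, then moving $z_j$ to a nearest point of $\{-v_{j+1},v_j\}$ strictly decreases $\cC$.
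\end{lemma}

\begin{proof}
The interval $I=[-v_{j+1},v_j]$ contains $d_j$. If $z_j\notin I$, the move decreases the quadratic term and shortens both jumps. On $I$, the function
\[
 z\longmapsto g(v_j-z)+g(z+v_{j+1})-g(v_j+v_{j+1})
\]
is concave, vanishes at the endpoints, and is at least $c_0$ at the midpoint by \eqref{eq:strict-subadditive}. A move of length $t$ to the nearer endpoint therefore saves at least $\lambda c_0t/2$ in the penalty. It costs at most $2w_jt$ in the quadratic term, and $w_j/\lambda=O(\kappa)$.
\end{proof}

A \emph{pattern} $\pi$ assigns a side to each transition. For $v\in U$, substituting the attachments into \eqref{eq:cell} gives
\begin{equation}\label{eq:branch}
 \cC_\pi(v)=\frac12\|v-y\|^2+\lambda\sum_{j=0}^4g(v_j+v_{j+1})
 +\sum_{j\ \mathrm{left}}\frac{w_j}{2}(v_j-d_j)^2
 +\sum_{j\ \mathrm{right}}\frac{w_j}{2}(v_{j+1}+d_j)^2.
\end{equation}
Its Hessian does not depend on the data, and for small $\kappa$,
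\begin{equation}\label{eq:conditioning}
 \nabla^2\cC_\pi=I+O(\kappa)\succeq\tfrac12I\qquad\text{on }U.
\end{equation}

Let $+$ be the pattern that attaches every transition to its even-numbered neighbor, and let $-$ attach every transition to its odd-numbered neighbor. In the original signal, these patterns round all mid-level samples up or all of them down. The reflection $v_i\mapsto v_{5-i}$, $z_j\mapsto-z_{4-j}$ exchanges the two patterns. It preserves $\cC$ when the data are \emph{symmetric}, meaning that $y_i=y_{5-i}$ and $d_j=-d_{4-j}$.

\subsection{Matching the Two Stationary Branches}

We seek stationary points of $\cC_+$ and $\cC_-$ of the form
\begin{equation}\label{eq:vpm}
 v^\pm=(1,\ 1\pm a,\ 1\mp b,\ 1\pm b,\ 1\mp a,\ 1),\qquad a=\kappa^4A,\quad b=\kappa^2B.
\end{equation}
These vectors are reflections of each other and have the same endpoints. Put $H^\pm:=\nabla^2\cC_\pm(v^\pm)$. The submatrix $G^\pm$ of $(H^\pm)^{-1}$ with rows and columns $\{0,5\}$ describes the response of the endpoints to forces applied there.

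\begin{lemma}[Matching]\label{lem:match}
For every sufficiently small rational $\kappa>0$, there are parameters $A,B,\nu,W_0,W_1,W_2$, all equal to $1+O(\kappa)$, and symmetric data $\omega^\circ=(y,d)$ with $y_i=1+O(\kappa)$ and $|d_j|\le\kappa^5$, such that the weights $w_j$ are rational and
\[
 \nabla\cC_+(v^+)=\nabla\cC_-(v^-)=0,\qquad G^+=G^-=:G.
\]
The matrix $G$ has equal diagonal entries and positive off-diagonal entries. If $g$ is computable, then so are all these numbers.
\end{lemma}

\begin{proof}
\textit{(i) The equations.} Set $d=(d_0,d_1,0,-d_1,-d_0)$, and define $y$ by the condition $\nabla\cC_+(v^+)=0$. Then $y_i=1+O(\kappa)$. With
\[
 \Omega(s):=\lambda\bigl(g'(2-s)-g'(2+s)\bigr)=2\nu\kappa s\bigl(1+O(s^2)\bigr),
\]
differentiation of \eqref{eq:branch} gives
\begin{equation}\label{eq:symmetry}
\begin{aligned}
 y_0-y_5&=w_0(1-d_0)-\Omega(a),\\
 y_4-y_1&=w_1(1-a-d_1)+w_0(1-a+d_0)-2a+\Omega(a)-\Omega(b-a),\\
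 y_2-y_3&=w_2(1-b)+w_1(1-b+d_1)-2b+\Omega(b-a).
\end{aligned}
\end{equation}
If these three differences vanish, then the data are symmetric, and $\nabla\cC_-(v^-)=0$ follows by reflection.

The matrix $H^\pm$ is tridiagonal, with off-diagonal entries $-\kappa_j^\pm$, where
\[
 \kappa_j^\pm:=-\lambda g''(v_j^\pm+v_{j+1}^\pm)=\nu\kappa\bigl(1+O(\kappa^2)\bigr).
\]
Put $\varphi^\pm:=(H^\pm)^{-1}\be_0$, where $\be_0,\dots,\be_5$ is the standard basis. If $H^\pm_{>i}$ denotes the principal submatrix with indices greater than $i$, Cramer's rule gives
\begin{equation}\label{eq:cramer}
 \varphi_i^\pm=\kappa_0^\pm\cdots\kappa_{i-1}^\pm\,\frac{\det H^\pm_{>i}}{\det H^\pm}
 =(\nu\kappa)^i\bigl(1+O(\kappa)\bigr).
\end{equation}
By reflection, $G^+$ and $G^-$ have the same off-diagonal entry $\varphi_5^+>0$, and their diagonal entries are interchanged. It therefore suffices to impose the fourth equation $\Delta:=\varphi_0^--\varphi_0^+=0$. The resolvent identity yields $\Delta=(\varphi^+)^\tr(H^+-H^-)\varphi^-$, that is,
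\begin{equation}\label{eq:Delta}
 \Delta=\sum_{j=0}^4\Bigl[(-1)^jw_j\bigl(\varphi_j^+\varphi_j^--\varphi_{j+1}^+\varphi_{j+1}^-\bigr)
 +(\kappa_j^--\kappa_j^+)(\varphi_j^++\varphi_{j+1}^+)(\varphi_j^-+\varphi_{j+1}^-)\Bigr].
\end{equation}
Let $\tau:=-2g'''(2)/g''(2)$; for $g(s)=s^p$, this is $2-p$. Then
\begin{equation}\label{eq:kappa-diff}
 \kappa_0^--\kappa_0^+=\nu\kappa a\bigl(\tau+O(a^2)\bigr),\qquad
 \kappa_1^--\kappa_1^+=-\nu\kappa(b-a)\bigl(\tau+O(b^2)\bigr),\qquad
 \kappa_2^-=\kappa_2^+.
\end{equation}
The differences for $j=3,4$ are the negatives of those for $j=1,0$. Thus the summands in \eqref{eq:Delta} are $O(\kappa^5)$ for $j=0,1$, are $O(\kappa^6)$ for $j=2$, and are $O(\kappa^9)$ for $j=3,4$.

The four equations can now be written as $F=0$, where
\[
 F:=\Bigl(\frac{y_0-y_5}{2\kappa^5},\ \frac{y_4-y_1}{2\kappa^3},\
 \frac{y_2-y_3}{2\kappa^2},\ \frac{\Delta}{\kappa^5}\Bigr).
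\]
The factors containing $O$-terms in the formulas for $\Omega$, \eqref{eq:cramer}, and \eqref{eq:kappa-diff} are smooth functions of $\kappa$ and the other parameters. Hence $F$ extends smoothly to $\kappa=0$, with
\begin{equation}\label{eq:limit}
 F\big|_{\kappa=0}=
 \begin{pmatrix}
 W_0(1-d_0)-\nu A\\
 W_1(1-d_1)-\nu B\\
 W_2-B\\
 2W_0+\tau\nu A-\nu^2(2W_1+\tau\nu B)
 \end{pmatrix}.
\end{equation}

\smallskip
\textit{(ii) A solution with real weights.} Take $\nu=B=1$, $d_0=d_1=0$, and $A\in[\frac12,2]$. Setting the right sides of \eqref{eq:symmetry} equal to zero determines the weights successively, as continuous functions of $A$:
\[
 w_0=2\kappa^5A+O(\kappa^7),\qquad
 w_1=2\kappa^3+2\kappa^4A+O(\kappa^5),\qquad
 w_2=2\kappa^2+O(\kappa^3).
\]
Write $\varphi=\varphi^+$. Since $H^+-H^-=O(\kappa^2)$, formula \eqref{eq:cramer} shows that $\varphi_i^-=\varphi_i(1+O(\kappa^2))$. Put
\[
 P_j:=2(\varphi_j^2-\varphi_{j+1}^2)+\tau(\varphi_j+\varphi_{j+1})^2
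 =(2+\tau)(\varphi_j+\varphi_{j+1})^2-4\varphi_{j+1}(\varphi_j+\varphi_{j+1}).
\]
Substitution into \eqref{eq:Delta} gives
\[
 \Delta=\kappa^5AP_0-\kappa^3P_1-2\kappa^4A\varphi_1^2+2\kappa^2\varphi_2^2+O(\kappa^7).
\]
Using $\varphi_i=\kappa^i(1+O(\kappa))$, we obtain, uniformly in $A$,
\[
 \frac{\Delta}{\kappa^5}=(2+\tau)\bigl(A-1+O(\kappa)\bigr)-6\kappa(A-1)+O(\kappa^2).
\]
If $\tau\ne-2$, the right side is $(2+\tau)(A-1)+O(\kappa)$. If $\tau=-2$, it is $-6\kappa(A-1+O(\kappa))$. In either case, the intermediate value theorem gives a zero with $A=1+O(\kappa)$. At this solution, $W_j=1+O(\kappa)$.

\smallskip
\textit{(iii) Rational weights.} As $\kappa\to0$, the solution just found tends to the point where $d_0=d_1=0$ and the other six parameters equal one. At that point, the Jacobian determinant of \eqref{eq:limit} is $\pm\tau$ with respect to $(d_0,d_1,B,A)$, and $\pm2(2+\tau)$ with respect to $(d_0,d_1,B,\nu)$. At least one of these is nonzero; take the corresponding four variables as unknowns.

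For each small fixed $\kappa$, the same Jacobian of $F$ is invertible at the solution from (ii). By the implicit function theorem, we may replace the other four parameters, which include $W_0,W_1,W_2$, by nearby rational numbers and retain a regular solution. We choose them so close that no parameter moves by more than $\kappa^5$. Computability follows from Lemma~\ref{lem:regular}.
\end{proof}

Let $x^\pm$ be the configuration with plateau values $v^\pm$ and pattern $\pm$. The three scales in \eqref{eq:scaling} make the central transition determine the other four.

\begin{lemma}[Two global minimizers]\label{lem:two}
For sufficiently small $\kappa$, the global minimizers of $\cC(\,\cdot\,;\omega^\circ)$ are exactly $x^+$ and $x^-$.
\end{lemma}

\begin{proof}
Let $(v,z)$ be a global minimizer. Replacing $v_i$ by $y_i$ and using the triangle inequality gives $\frac12(v_i-y_i)^2\le2\lambda g(|v_i-y_i|)$. By \eqref{eq:g-bounds}, $v_i=1+O(\sqrt\kappa)$, so $v$ is interior to $U$. Lemma~\ref{lem:attach} shows that the transitions are attached according to some pattern $\pi$, and therefore $\nabla\cC_\pi(v)=0$. Comparing the two possible attachments in \eqref{eq:branch}, we see that transition $j$ is attached
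\begin{equation}\label{eq:rule}
 \text{to the left if }v_j-v_{j+1}<2d_j,\qquad
 \text{to the right if }v_j-v_{j+1}>2d_j.
\end{equation}
Let $\mathcal J$ be the set of transitions on which $\pi$ differs from $+$. By \eqref{eq:conditioning},
\begin{equation}\label{eq:compare}
 \|v-v^+\|\le2\|\nabla\cC_\pi(v^+)\|
 =2\|\nabla\cC_\pi(v^+)-\nabla\cC_+(v^+)\|=O\Bigl(\sum_{j\in\mathcal J}w_j\Bigr).
\end{equation}

After a reflection, we may assume that $2\notin\mathcal J$. Then $v-v^+=O(\kappa^3)$, so both $v_1-v_2$ and $v_3-v_4$ equal $\kappa^2+O(\kappa^3)$. Since $|d_j|\le\kappa^5$, rule \eqref{eq:rule} gives $1,3\notin\mathcal J$. Now \eqref{eq:compare} improves to $v-v^+=O(\kappa^5)$, so both $v_0-v_1$ and $v_4-v_5$ equal $-\kappa^4+O(\kappa^5)$. Hence $0,4\notin\mathcal J$. Thus $\mathcal J$ is empty and $v=v^+$. By symmetry, $x^+$ and $x^-$ are both minimizers.
\end{proof}

\subsection{Controlling the Endpoints}

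Let $\xi(x):=(v_0-1,\ v_5-1)$ be the displacement of the endpoints of a cell. By Lemma~\ref{lem:match}, the inverse of the positive definite matrix $G$ has the form
\begin{equation}\label{eq:K}
 K:=G^{-1}=c\begin{pmatrix}\cosh\theta&-1\\-1&\cosh\theta\end{pmatrix},
 \qquad c>0,\quad\theta>0.
\end{equation}
Write $\|\zeta\|_K^2:=\zeta^\tr K\zeta$. We next perturb the data so that the two states remain tied, but prefer opposite endpoint displacements $\pm\eta$. The following proposition is all that the reduction needs from this section.

\begin{proposition}[Switching cell]\label{prop:cell}
Let $0<\rho<1$, and fix a sufficiently small rational $\kappa$. There are constants $r,C>0$ and smooth maps $\omega(\eta)\in\R^{11}$ and $V(\eta)\in\R$, defined for $\eta\in\R^2$ with $\|\eta\|\le r$, such that $\|\omega(\eta)\|_\infty<\rho^{-1/2}$ and the excess energy
\[
 X_\eta(x):=\cC(x;\omega(\eta))-V(\eta)
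\]
is nonnegative and has the following properties.
\begin{enumerate}
\item[(a)] For every $\sigma\in\{\pm1\}$ and $\|\zeta\|\le r$, there is an $x$ with $\xi(x)=\sigma\eta+\zeta$ and
\[
 X_\eta(x)\le\tfrac12\|\zeta\|_K^2+C(\|\eta\|+\|\zeta\|)\|\zeta\|^2.
\]
\item[(b)] If $X:=X_\eta(x)\le r$, then $|z_2|>\rho^{1/2}$ and, with $\sigma=\sgn z_2$,
\[
 \tfrac12\|\xi(x)-\sigma\eta\|_K^2\le X+C\bigl(\|\eta\|+\sqrt X\bigr)X.
\]
\end{enumerate}
If $g$ is computable, then so are $\lambda$, $K$, $\omega(\cdot)$, and $V(\cdot)$.
\end{proposition}

\begin{proof}
\textit{(i) Choice of the data.} Keep $\lambda$ and the weights fixed, and let $\omega$ vary near $\omega^\circ$ without imposing symmetry. By \eqref{eq:conditioning}, the minimizer $v^\pm(\omega)$ of $\cC_\pm$ on $U$ is a smooth function of $\omega$. Let $\xi^\pm(\omega)$ be its endpoint displacement and $V^\pm(\omega)$ its energy. We claim that the map
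\[
 \Theta:=(\xi^+,\ \xi^+-\xi^-,\ V^+-V^-)\in\R^5,
\]
which vanishes at $\omega^\circ$, has an invertible Jacobian there with respect to $(y_0,y_5,d_0,d_2,d_4)$.

The derivative of each of $\xi^+$ and $\xi^-$ with respect to $(y_0,y_5)$ is $G$. Also, $\partial(V^+-V^-)/\partial y_i=v_i^--v_i^+=0$ for $i=0,5$. The Jacobian is thus block triangular, with first diagonal block $G$. For even $j$, differentiation of \eqref{eq:branch} gives
\[
 \frac{\partial(v^+-v^-)}{\partial d_j}=w_j\bigl((H^+)^{-1}\be_j+(H^-)^{-1}\be_{j+1}\bigr),\qquad
 \frac{\partial(V^+-V^-)}{\partial d_j}=-w_j(v_j^++v_{j+1}^-).
\]
After its columns are divided by $w_0,w_2,w_4$, the second diagonal block is therefore
\[
 \begin{pmatrix}1&0&0\\0&0&1\\-2&-2&-2\end{pmatrix}+O(\kappa).
\]
This proves the claim for small $\kappa$. Fix $\kappa$ so that, in addition, $\|\omega^\circ\|_\infty<\rho^{-1/2}$ and $1-b>\rho^{1/2}$.

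The inverse function theorem now gives smooth data $\omega(\eta)$ with $\omega(0)=\omega^\circ$ and $\Theta=(\eta,2\eta,0)$. For these data, $\xi^\pm=\pm\eta$ and $V^+=V^-=:V(\eta)$. The five equations, together with $\nabla\cC_\pm=0$, form a regular system for the five data entries and the two minimizers. Lemma~\ref{lem:regular} gives the computability assertion.

\smallskip
\textit{(ii) The estimates.} Let $v\in U$ and $h:=v-v^\sigma(\omega(\eta))$. Strong convexity and Taylor's formula give, for the data $\omega(\eta)$,
\begin{equation}\label{eq:taylor}
 \tfrac14\|h\|^2\le\cC_\sigma(v)-V(\eta)
 =\tfrac12h^\tr H^\sigma h+O\bigl((\|\eta\|+\|h\|)\|h\|^2\bigr).
\end{equation}
Since $G^\sigma=G$, the Schur complement formula gives, for either sign,
\begin{equation}\label{eq:schur}
 \min\{h^\tr H^\sigma h:(h_0,h_5)=\zeta\}=\|\zeta\|_K^2.
\end{equation}
The minimizing $h$ is linear in $\zeta$. Using this $h$ and the pattern $\sigma$ proves (a).

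For (b), Lemma~\ref{lem:two}, coercivity, and lower semicontinuity show that the set $\{X_\eta\le r\}$ lies in any prescribed neighborhood of $\{x^+,x^-\}$ once $r$ is small and $\|\eta\|\le r$. At $x^\pm$, we have $z_2=\pm(1-b)$. Hence a point $x$ of this set has $|z_2|>\rho^{1/2}$ and is close to $x^\sigma$, where $\sigma=\sgn z_2$. Moving each transition to its nearest attachment produces the pattern $\sigma$. By Lemma~\ref{lem:attach},
\[
 X\ge\cC_\sigma(v)-V(\eta)\ge\tfrac14\|h\|^2.
\]
In particular, $X_\eta\ge0$ everywhere. As $(h_0,h_5)=\xi(x)-\sigma\eta$, assertion (b) follows from \eqref{eq:taylor} and \eqref{eq:schur}.
\end{proof}

\section{Chains of Cells and NP-Hardness}\label{sec:hard}

We now fix the cell of Proposition~\ref{prop:cell}. Constants in this section may depend on $g$ and $\rho$, but not on the number of cells.

\subsection{The Energy of a Chain}

Concatenate $n$ cells with data $\omega(\eta_1),\dots,\omega(\eta_n)$, multiplying the $l$th cell by $(-1)^{l-1}$. A cell begins near $1$ and ends near $-1$, so the alternating signs make adjacent endpoints meet. Let $x^l$ be the configuration of cell $l$ in its own coordinates, and let $J_l:=\xi_2(x^l)-\xi_1(x^{l+1})$ be the mismatch at the $l$th junction. The weighted energy of the chain is
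\begin{equation}\label{eq:chain}
 \cE(x)=\bar V+\sum_{l=1}^nX_{\eta_l}(x^l)+\lambda\sum_{l=1}^{n-1}g(|J_l|),
 \qquad \bar V:=\sum_{l=1}^nV(\eta_l).
\end{equation}
For $\sigma\in\{\pm1\}^n$, define
\begin{equation}\label{eq:Q}
 Q(\sigma):=\min_{u_0,\dots,u_n\in\R}\ \frac12\sum_{l=1}^n\bigl\|(u_{l-1},u_l)-\sigma_l\eta_l\bigr\|_K^2.
\end{equation}

\begin{lemma}[Quadratic model]\label{lem:chain}
There are constants $\delta_0,C>0$ such that the following statements hold whenever $\sum_l\|\eta_l\|^2\le\delta^2$ and $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] $\min\cE\le\bar V+\min_\sigma Q(\sigma)+C\delta^3$.
\item[(b)] If $\cE(x)\le\min\cE+\delta^2$, then $|z_2^l|>\rho^{1/2}$ for every $l$, and the signs $\sigma_l=\sgn z_2^l$ satisfy $\cE(x)\ge\bar V+Q(\sigma)-C\delta^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $u=0$ shows that $Q(\sigma)=O(\delta^2)$. For a minimizing $u$, the vectors $\zeta_l=(u_{l-1},u_l)-\sigma_l\eta_l$ therefore satisfy $\sum_l\|\zeta_l\|^2=O(\delta^2)$. Apply Proposition~\ref{prop:cell}(a) in each cell. All junction mismatches vanish, and the error terms sum to $O(\delta^3)$. This proves (a).

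For $x$ as in (b), part (a) gives $\cE(x)-\bar V=O(\delta^2)$. Every summand of $\cE(x)-\bar V$ in \eqref{eq:chain} is nonnegative. For small $\delta_0$, using \eqref{eq:g-bounds}, we obtain
\[
 \sum_lX_{\eta_l}(x^l)=O(\delta^2),\qquad\sum_l|J_l|=O(\delta^2).
\]
Proposition~\ref{prop:cell}(b) thus applies in every cell. With $\zeta_l=\xi(x^l)-\sigma_l\eta_l$, it gives
\[
 \frac12\sum_l\|\zeta_l\|_K^2\le\sum_lX_{\eta_l}(x^l)+O(\delta^3)\le\cE(x)-\bar V+O(\delta^3).
\]
In particular, $(\zeta_l)_l$ has Euclidean norm $O(\delta)$. Set $u_{l-1}=\xi_1(x^l)$ for $1\le l\le n$, and $u_n=\xi_2(x^n)$. Replacing each $\xi(x^l)$ by $(u_{l-1},u_l)$ changes $(\zeta_l)_l$ by a vector of norm $O(\delta^2)$. It therefore changes the left side by $O(\delta^3)$, and the resulting sum is at least $Q(\sigma)$.
\end{proof}

The inverse of an irreducible symmetric tridiagonal matrix has entries of the form $L_iR_k$ on and above the diagonal; see \cite{Meurant}. Each cell has two free parameters, and these suffice to prescribe its coupling to the left and to the right independently. For $0\le i\le n$, put
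\[
 L_i:=\cosh(i\theta),\qquad R_i:=\frac{\cosh((n-i)\theta)}{c\sinh\theta\,\sinh(n\theta)}.
\]

\begin{lemma}[Programming the interactions]\label{lem:program}
Given real numbers $\alpha_1,\dots,\alpha_n$ and $t>0$, set
\begin{equation}\label{eq:eta}
 f_l:=c\,\alpha_l\bigl(-L_l-R_l,\ L_{l-1}+R_{l-1}\bigr),\qquad\eta_l:=tK^{-1}f_l.
\end{equation}
Then there is a number $Q_0$, independent of $\sigma$, such that
\[
 Q(\sigma)=Q_0+\frac{t^2}{2}\Bigl(\sum_{l=1}^n\sigma_l\alpha_l\Bigr)^2.
\]
\end{lemma}

\begin{proof}
Let $T$ be the positive definite matrix with $u^\tr Tu=\sum_l\|(u_{l-1},u_l)\|_K^2$. By \eqref{eq:K}, it is tridiagonal, with diagonal $c\cosh\theta\,(1,2,\dots,2,1)$ and off-diagonal entries $-c$. The vector $L$ satisfies rows $0,\dots,n-1$ of $Tu=0$, and $R$ satisfies rows $1,\dots,n$. The addition formulas also give
\begin{equation}\label{eq:wronskian}
 c\,(L_lR_{l-1}-L_{l-1}R_l)=1\qquad(1\le l\le n).
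\end{equation}
These identities show that $(T^{-1})_{ik}=L_iR_k$ for $i\le k$.

Regard $f_l$ as a vector in $\R^{n+1}$ supported on $\{l-1,l\}$. By \eqref{eq:wronskian}, $f_l^\tr L=\alpha_l$ and $f_l^\tr R=-\alpha_l$. If $l<k$, no index in the support of $f_l$ exceeds an index in the support of $f_k$. Hence
\[
 f_l^\tr T^{-1}f_k=(f_l^\tr L)(f_k^\tr R)=-\alpha_l\alpha_k.
\]
Minimizing the quadratic in \eqref{eq:Q} now gives
\[
 Q(\sigma)=\frac12\sum_l\|\eta_l\|_K^2
 -\frac{t^2}{2}\Bigl(\sum_l\sigma_lf_l\Bigr)^{\!\tr}T^{-1}\Bigl(\sum_l\sigma_lf_l\Bigr).
\]
This is the asserted formula, with $Q_0=\frac12\sum_l\bigl(\|\eta_l\|_K^2-t^2f_l^\tr T^{-1}f_l-t^2\alpha_l^2\bigr)$.
\end{proof}

\subsection{The Reduction and Its Consequences}

For positive integers $\alpha_1,\dots,\alpha_n$, define
\[
 S(\alpha):=\min_{\sigma\in\{\pm1\}^n}\Bigl|\sum_l\sigma_l\alpha_l\Bigr|,\qquad
 \mu:=n+\bigl\lceil\log_2\max_l\alpha_l\bigr\rceil.
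\]
Deciding whether $S(\alpha)=0$ is the NP-complete problem \textsc{Partition} \cite{Karp}. The next theorem shows that denoising a suitable signal produces an optimal partition.

\begin{theorem}[Encoding of number partitioning]\label{thm:encode}
Let $g$ be curved and computable, and let $0<\rho<1$. There are a constant $C$ and a polynomial-time algorithm that, given $\alpha$, produces indices $i_1,\dots,i_n$ and rational data
\[
 y\in[-C,C]^N\ \text{with }N\le Cn,\qquad\lambda\in[C^{-1},C],\qquad\beta,\qquad\gamma\ge2^{-C\mu},
\]
each number having $O(\mu)$ bits, with the following properties.
\begin{enumerate}
\item[(a)] $\bigl|\val(y,\lambda)-\beta-\gamma S(\alpha)^2\bigr|\le\gamma/4$.
\item[(b)] Every minimizer $x$ of \eqref{eq:model} satisfies $|x_{i_l}|>\rho\|y\|_\infty$ for all $l$, and the signs $\sigma_l=(-1)^{l-1}\sgn x_{i_l}$ attain $S(\alpha)$.
\end{enumerate}
\end{theorem}

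\begin{proof}
Use the chain with parameters \eqref{eq:eta}. Since $L_i\le e^{n\theta}$ and $R_i=O(1)$, there is an integer constant $C_1$ such that $\sum_l\|\eta_l\|^2\le\delta^2$ for $\delta:=2^{C_1\mu}t$. Set $t:=2^{-C_2\mu}$. By choosing the integer constant $C_2$ large, we can make both $\delta$ and
\[
 \delta^3/t^2=2^{(3C_1-C_2)\mu}
\]
smaller than any prescribed positive constant, for all inputs at once.

The data of the chain, $\lambda$, and $\bar V+Q_0$ can be computed to $O(\mu)$ bits in polynomial time. Replace the data and $\lambda$ by rational approximations with $O(\mu)$ bits, keeping the data in $[-\rho^{-1/2},\rho^{-1/2}]$. Choose the approximations so that the energy changes by at most $\delta^3$ on $[-\rho^{-1/2},\rho^{-1/2}]^{11n}$. This box contains the minimizers of both the original and the rounded energy.

A minimizer $x$ of the rounded energy then satisfies $\cE(x)\le\min\cE+2\delta^3\le\min\cE+\delta^2$. By Lemma~\ref{lem:chain}, its central transitions have $|z_2^l|>\rho^{1/2}$, and their signs $\sigma$ satisfy
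\[
 Q(\sigma)-O(\delta^3)\le\cE(x)-\bar V\le\min Q+O(\delta^3).
\]
By Lemma~\ref{lem:program}, distinct values of $Q$ differ by at least $t^2/2$. For large $C_2$, it follows that $\sigma$ attains $S(\alpha)$, and the minimum of the rounded energy is
\[
 \bar V+Q_0+\tfrac12t^2S(\alpha)^2+O(\delta^3).
\]

Finally, let $q$ be a common denominator of the fixed weights $w_j$, and apply Lemma~\ref{lem:weights}. The unweighted signal has length $O(n)$. Take $\gamma=qt^2/2$, let $\beta$ approximate $q(\bar V+Q_0)$ within $\gamma/8$, and let $i_l$ be the first index of the run representing the central transition of cell $l$. Assertion (a) holds for large $C_2$. Selecting the first entry of every run gives (b), because $\rho^{1/2}\ge\rho\|y\|_\infty$. Undoing the normalization $s_0=2$ changes only the constants.
\end{proof}

We use the exponential time hypothesis (ETH) in the following form, which is equivalent to the usual one by the sparsification lemma \cite{IPZ}: there is a constant $c_1>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{c_1m})$. We can now state the main result.

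\begin{theorem}[Hardness for curved penalties]\label{thm:hard}
Let $g$ be curved and computable. The following statements hold even when $\|y\|_\infty$, $\lambda$, and $1/\lambda$ are bounded by a constant.
\begin{enumerate}
\item[(a)] The value problem and the problem of finding an $\eps$-minimizer are NP-hard.
\item[(b)] For every fixed $\rho\in(0,1)$, it is NP-hard to find a point $\hat x$ such that $\|\hat x-x^*\|_\infty\le\rho\|y\|_\infty$ for some minimizer $x^*$ of \eqref{eq:model}. For $\rho=1$, the point $\hat x=0$ always suffices.
\item[(c)] Under ETH, there is a constant $c_2>0$ such that neither problem in (a) can be solved in time $\eps^{-c_2}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:encode}(a), an approximation of the value with error $\eps=\gamma/8$ decides whether $S(\alpha)=0$. This proves (a). By Theorem~\ref{thm:encode}(b), a point $\hat x$ as in (b) has the same signs as $x^*$ at the indices $i_l$, and so reveals an optimal partition. The assertion for $\rho=1$ follows from $\|x^*\|_\infty\le\|y\|_\infty$.

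For (c), the standard reduction from 3-CNF satisfiability to \textsc{Subset Sum} \cite[Section~34.5.5]{CLRS} produces $O(m)$ integers with $O(m)$ bits. Adding two integers converts this into a \textsc{Partition} instance \cite{Karp}, with $\mu=O(m)$. The accuracy required above is then $\eps\ge2^{-C'm}$ for a constant $C'$. An algorithm as in (c) with $c_2<c_1/C'$ would contradict ETH.
\end{proof}

\begin{corollary}[The $\ell_p$ penalty]\label{cor:lp}
For every real $p\in(0,1)$, the value problem for $g(s)=s^p$ is NP-hard. If $p$ is rational, or more generally computable, then all conclusions of Theorem~\ref{thm:hard} hold with $\lambda=1$.
\end{corollary}

\begin{proof}
Let $p$ be computable. Multiplying $x$ and $y$ by $k>0$, and $\lambda$ by $k^{2-p}$, multiplies the energy by $k^2$. In the proof of Theorem~\ref{thm:encode}, apply this scaling before rounding so that the weighted problem has parameter $1/q$. The unweighted problem then has $\lambda=1$.

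For arbitrary $p$, the reduction uses computability only to evaluate $g$ at rational points $s$ near $2$. An oracle for the value problem supplies these evaluations. Indeed,
\[
 \val\bigl((0,s),\lambda\bigr)=\min_{u\in\R}\Bigl\{\tfrac14(u-s)^2+\lambda g(|u|)\Bigr\},
\]
and concavity and monotonicity give $g(|u|)\ge g(s)-|u-s|\,g(s)/s$. Consequently,
\[
 g(s)-\lambda\bigl(g(s)/s\bigr)^2\le\lambda^{-1}\val\bigl((0,s),\lambda\bigr)\le g(s).
\]
One oracle call with $\lambda=2^{-k}$ and $\eps=2^{-2k}$ determines $g(s)$ with error $O(2^{-k})$.
\end{proof}

These results bear on the choice of stopping rules for inexact proximal methods. Some rules bound the global objective gap or the distance to an exact proximal point \cite{HuLiMengYang}, while others use a descent test and a stationarity residual \cite{ShenYu}. For the separable $\ell_p$ penalty, both kinds reduce to scalar calculations. For $\|Dx\|_p^p$, meeting a rule of the first kind with a prescribed tolerance is NP-hard.

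\section{Tractable Cases and Error-Controlled Evaluation}\label{sec:algorithms}

In this section, we show that the hardness results require curvature, high accuracy in the objective, and finely tuned data. All three algorithms use the classical dynamic programming recursion: if every $x_i$ is restricted to a given set of at most $Z$ values, then $E$ can be minimized in $O(NZ^2)$ operations. Here an operation is an arithmetic operation, a comparison, or an evaluation of $g$.

\subsection{Piecewise Affine Penalties and the Dichotomy}

The positive half of the next theorem uses the familiar enumeration of constant segments, as for the Potts model \cite{Friedrich}. Faster methods are available for particular penalties \cite{Friedrich,Johnson,KolmogorovPockRolinek}.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $g$ be a computable penalty that is infinitely differentiable on $(0,\infty)$ except at finitely many points.
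\begin{enumerate}
\item[(a)] If $g$ is piecewise affine on $(0,\infty)$, with rational coefficients, then an exact minimizer of \eqref{eq:model} can be computed in polynomial time.
\item[(b)] If $g$ is not piecewise affine on $(0,\infty)$, then all conclusions of Theorem~\ref{thm:hard} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (b), $g''$ is negative at some point of smoothness, so $g$ is curved.

In case (a), let $\Sigma$ consist of zero, the slopes of $g$, and their negatives. In Lemma~\ref{lem:majorant}, choose each $g_i$ to be a slope of $g$. Let $I$ be a maximal interval of indices on which a minimizer $x^*$ is constant. Differentiating $\bar E$ with respect to the common value on $I$ shows that this value is
\[
 \frac1{|I|}\Bigl(\sum_{i\in I}y_i+\lambda(s+s')\Bigr)\qquad\text{for some }s,s'\in\Sigma.
\]
There are $O(N^2)$ such rational numbers, all of polynomial bit length. Dynamic programming over this list finds a global minimizer.
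\end{proof}

\subsection{Approximation of the Objective}

For the rest of the section, $g$ is any penalty and $y\in[0,1]^N$. Other bounded signals reduce to this case by a translation and a rescaling of $g$ and $\lambda$.

\begin{proposition}[Grid approximation]\label{prop:grid}
For $0<\eps\le1$, an $\eps$-minimizer can be found in $O(N^2/\eps)$ operations.
\end{proposition}

\begin{proof}
Let $h=1/\lceil\sqrt{N/\eps}\,\rceil$, and minimize $E$ over $(h\mathbb Z\cap[0,1])^N$. By \eqref{eq:rounding}, the error is at most $\eps/8$. Each coordinate has $O(\sqrt{N/\eps})$ admissible values.
\end{proof}

The unused part of the tolerance allows each term $\lambda g(\cdot)$ to be evaluated with error $\eps/(4N)$. For computable $g$, the running time is therefore polynomial in the input length and $1/\eps$. Together with Theorem~\ref{thm:hard}(c), this determines the worst-case dependence on the accuracy, under ETH, up to the value of the exponent.

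\subsection{Randomly Perturbed Signals}

A small objective gap does not locate the minimizer when distant configurations are nearly tied. We show that random data make such ties unlikely. This follows the principle of Beier and V\"ocking \cite{BeierVocking}, who combined isolation of the optimum with pseudopolynomial algorithms for discrete problems. Here isolation takes the form of global quadratic growth.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $y_1,\dots,y_N$ be independent random variables in $[0,1]$ with densities bounded by $M$. Let $0<\delta<1$ and $\Lambda:=2NM/\delta$. With probability at least $1-\delta$, problem~\eqref{eq:model} has a unique minimizer $x^*$, and
\begin{equation}\label{eq:growth}
 E(x)-E(x^*)\ge\frac{\|x-x^*\|_\infty^2}{2\Lambda}\qquad\text{for all }x\in[0,1]^N.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and condition on the other samples. For $t\in[0,1]$, write
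\[
 \min\{E(x):x\in[0,1]^N,\ x_i=t\}=\phi(t)-y_it+\tfrac12y_i^2,
\]
where $\phi$ is lower semicontinuous and does not depend on $y_i$. For $s\in\R$, let $\phi^*(s):=\max_{t\in[0,1]}(st-\phi(t))$, and let $t(s)$ be the smallest maximizer. Then $t(s)$ is a subgradient of the convex function $\phi^*$. It is nondecreasing, and its Stieltjes measure has mass at most one.

Call $s$ bad if $|t(s')-t(s)|>\Lambda|s'-s|$ for some $s'$. Every bad point lies in an open interval whose Stieltjes measure exceeds $\Lambda$ times its length. A compact subset of the union of these intervals has a finite subcover in which no point is covered more than twice. The union therefore has length at most $2/\Lambda$, and $y_i$ is bad with probability at most $2M/\Lambda=\delta/N$.

If $s$ is not bad, integration gives
\[
 \phi^*(s')\le\phi^*(s)+t(s)(s'-s)+\tfrac12\Lambda(s'-s)^2\qquad(s'\in\R).
\]
Insert this into $\phi(t)\ge s't-\phi^*(s')$, and take $s'=s+(t-t(s))/\Lambda$. The result is
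\[
 \phi(t)-st+\phi^*(s)\ge\frac{(t-t(s))^2}{2\Lambda}.
\]
For $s=y_i$, this says that $E(x)-\min E\ge(x_i-t(y_i))^2/(2\Lambda)$ on $[0,1]^N$. A union bound over $i$ proves both uniqueness and \eqref{eq:growth}.
\end{proof}

\begin{algorithm}[Grid refinement]\label{alg:refine}
Given $y$, $\lambda$, $M$, and $\delta$, put $\Lambda=2NM/\delta$, $Z=\lceil\sqrt{N\Lambda}\,\rceil$, and $x^{(0)}=0$. For $k=0,1,2,\dots$, perform the following steps.
\begin{enumerate}
\item Set $h=2^{-k}/Z$. For each $i$, list the points of $h\mathbb Z\cap[0,1]$ within distance $2^{-k}+h$ of $x_i^{(k)}$.
\item Compute a minimizer $x^{(k+1)}$ of $E$ over the product of these lists by dynamic programming.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Evaluation for randomly perturbed signals]\label{thm:smoothed}
Under the assumptions of Lemma~\ref{lem:growth}, with probability at least $1-\delta$, Algorithm~\ref{alg:refine} satisfies $\|x^{(k)}-x^*\|_\infty\le2^{-k}$ for every $k\ge0$. Each iteration takes $O(N^3M/\delta)$ operations, uniformly in $g$ and $\lambda$.
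\end{theorem}

\begin{proof}
Assume \eqref{eq:growth}. The bound holds for $k=0$. If it holds for $k$, then the rounding of $x^*$ to $h\mathbb Z$ is admissible in the next iteration. Combining \eqref{eq:rounding} and \eqref{eq:growth} gives
\[
 \|x^{(k+1)}-x^*\|_\infty^2\le2\Lambda\,\frac{Nh^2}{8}\le2^{-2(k+1)}.
\]
Each list has at most $2Z+3$ elements, so an iteration takes $O(NZ^2)=O(N^3M/\delta)$ operations.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

One-dimensional denoising with an $\ell_p$ penalty on differences is solvable in polynomial time at $p=0$ and $p=1$, and is NP-hard at every exponent in between. Among piecewise smooth concave penalties, a single curved piece is enough for hardness. In that case, no polynomial-time evaluator can guarantee a relative maximum-norm error bounded below that of the zero vector, unless $\mathrm P=\mathrm{NP}$. The proof uses a cell whose two minimizers have identical endpoint values and responses, so that a chain of cells can represent number partitioning.

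The hardness is of the weak, number-theoretic kind: the samples in the reduction have $O(\mu)$ bits, and the objective gap is exponentially small. Proposition~\ref{prop:grid} shows that an inverse-polynomial gap would not suffice on bounded signals, and Theorem~\ref{thm:smoothed} shows that inverse-polynomial random noise restores efficient evaluation with high probability. We have not determined whether locating an exact minimizer remains NP-hard when the samples are restricted to a fixed finite set of values.

\end{document}
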